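# What Large Codebooks Learn: Product and Sum Laws for Quantized Causal Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained causal dynamics learning quantizes the state-action space into $K$ subgroups and fits a causal graph to each, paying $\lambda$ per edge. The subgroup label is meant to name a context, but it can also carry the values of the causes. We ask which graph the score selects as the codebook grows. For continuous states with Gaussian noise, the structural error has order $\min(1,K\sqrt\lambda)$. Past this threshold, at $\lambda=K^{-2/r}$, we count the surviving edges exactly for almost every linear system with $d$ inputs and $N$ outputs. For subgroups of bounded complexity, the count is the **product** $(N-\lfloor r\rfloor)(d-\lfloor r\rfloor)$, the rigidity of the transition matrix. For arbitrary subgroups and $d/2<r<N-1$, it is only the **sum** $\lceil (N-r)+(d-r)\rceil$, and every matching of this size is asymptotically optimal. Both formulas hold away from their jumps. The sum law can fail for rational matrices, and it persists up to a constant factor for typical nonlinear dynamics when $r>3d/4$. For averaging dynamics, the score can select the exact complement of the true graph.

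## 1 Introduction

Causal dynamics models predict each state variable from its parents alone, which protects them against spurious correlations. Hwang et al. (2024) let the parents depend on the context. Their method, FCDL, assigns each state-action pair to one of $K$ subgroups and learns a local causal graph for each by maximizing a likelihood with an edge penalty. They prove identifiability once $K$ is at least the number of contexts, assuming a uniform likelihood gap, and they argue that surplus codes are harmless.

Our starting point is that the predictor also sees the code. Consider agents that each move to the average position of the others. Every agent has all the others as parents. If the code records the rounded sum of all positions, however, an agent can predict its next position by subtracting its own. This model is accurate and sparse, and none of its edges is real.

This raises a question: **which graph does the score select when the codebook is large, and how many edges can $K$ codes replace?** A penalty $\lambda$ tolerates errors of order $\sqrt\lambda$. At that precision, $K$ codes can store
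$$r=\frac{\log K}{\log(1/\sqrt\lambda)}$$
real numbers. One might therefore expect the code to absorb a rank-$\lfloor r\rfloor$ part of the dynamics. We prove this for encoders of bounded complexity. For the arbitrary decompositions over which the score is defined, it is false: a quadratic number of edges becomes linear.

This paper makes three contributions.

- We find the sharp order of the structural error in $K$ and $\lambda$, and a system whose selected graph is the complement of the true one (Props. 1 and 2).
- We prove the product law and the sum law, with exactly matching upper and lower bounds (Thms. 1 and 2).
- We show that the sum law depends on the arithmetic of the coefficients, and that its order of magnitude survives nonlinearity (Thms. 3 and 4).

## 2 Preliminaries

### 2.1 Background

**Dynamics.** The state-action vector $X$ lies in $\mathcal X=[0,1]^d$, with a density between constants $p_->0$ and $p_+<\infty$. The next state is
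$$S'=f(X)+\sigma\xi\in\mathbb R^N,\qquad N\le d,$$
where $f$ is bounded, $\sigma>0$, and $\xi$ is an independent standard Gaussian vector. A graph $\mathcal G\subseteq[d]\times[N]$ has $|\mathcal G|$ edges, directed from inputs to outputs.

**Models and score.** A model consists of a code $Z:\mathcal X\to[K]$, graphs $\mathcal G_1,\dots,\mathcal G_K$, and conditional densities $\hat p_{j,z}$ for $S'_j$ given the parents of $j$ in $\mathcal G_z$. The sets $\{Z=z\}$ are the subgroups, and they may be empty. Codes and densities are Borel. The densities may range over any class containing all Gaussians with variance $\sigma^2$ and bounded mean function.

Maximizing the score of Hwang et al. (2024) is equivalent to minimizing
$$\mathcal L=\mathbb E\,D_{KL}\Big(p(\cdot\mid X)\,\Big\|\,\prod_j\hat p_{j,Z}\Big)+\lambda\,\mathbb E|\mathcal G_Z|.$$
A minimizer need not exist, so we call a model **$\gamma$-optimal** if $\mathcal L\le\inf\mathcal L+\gamma\lambda$.

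**Scaling and notation.** For fixed $r>0$, set $\lambda=K^{-2/r}$ and let $K\to\infty$. An **optimal sequence** is a sequence of $\gamma_K$-optimal models with $\gamma_K\to0$. We write $|\mathcal G_Z|\to e$ when $\mathbb P(|\mathcal G_Z|=e)\to1$. Constants $c,C>0$ may change from line to line. They never depend on $K$, $\lambda$ or the model.

### 2.2 Related Work

**Leakage through learned selectors.** Jethani et al. (2021) showed that a jointly trained selection mask can encode the prediction. Oosterhuis et al. (2024) and Ellinson et al. (2026) study this leakage further. The effect examined here is of the same kind. Our aim is to determine its exact extent.

**Matrix rigidity.** The rigidity $\mathcal R_M(k)$ is the least number of entries of $M$ that must be changed to make its rank at most $k$. Valiant (1977) showed that it equals $(n-k)^2$ for generic $n\times n$ matrices. Whether nonlinear shared information can circumvent rigidity is discussed, over finite fields, by Jukna and Schnitger (2011) and Mittal and Raz (2021). Our lower bounds start from the untouched-minor argument (Friedman, 1993; Shokrollahi et al., 1997), with a degree count as in Griggs and Ouyang (1997).

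**Broadcasting with side information.** The closest technical work is Yao and Jafar (2022). Using interference alignment (Cadambe and Jafar, 2008), they find the generic cost of broadcasting linear computations over large finite fields. They name the real case as a direction for further work. Our Lemma 5 and Lemma 6(i) are real counterparts of their scheme and their odd-dimensional converse. The Diophantine technique comes from Motahari et al. (2014). The loss at rational coefficients parallels a result of Etkin and Ordentlich (2009) for interference channels.

## 3 The Graph Selected by a Large Codebook

We begin with the point at which erasure starts (Sec. 3.1). We then count the surviving edges for simple subgroups (Sec. 3.2) and arbitrary ones (Sec. 3.3), and examine rational and nonlinear dynamics (Sec. 3.4). Proofs are in the appendices.

### 3.1 Onset of Erasure

**Assumption 1.** Contexts $\mathcal D_1,\dots,\mathcal D_H$, each a finite union of convex Borel sets, partition $\mathcal X$. On $\mathcal D_m$, the map $f$ agrees with a $C^1$ map on $\mathcal X$ whose coordinates depend only on their parents in a graph $\mathcal G^{(m)}$. For every edge $(i,j)$ of that graph, $|\partial_i f_j|\ge\kappa>0$ on $\mathcal D_m$. Some context with nonempty interior has an edge.

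Write $\mathcal G(x)=\mathcal G^{(m)}$ for $x\in\mathcal D_m$.

**Proposition 1 (Structural error).** *Under Assumption 1, let $K>H$, $\lambda>0$ and $\omega=\min(1,K\sqrt\lambda)$. Every $\gamma$-optimal model satisfies*
$$c\,\omega-\gamma\ \le\ \mathbb E\,|\mathcal G_Z\,\triangle\,\mathcal G(X)|\ \le\ C(\omega+\gamma).$$

Thus surplus codes are harmless exactly when $\lambda K^2\to0$. This is consistent with the theorems of Hwang et al. (2024), because their uniform gap (Assumption 5 there) fails in this setting. Dropping an edge on a thin slab costs arbitrarily little likelihood.

### 3.2 Product Law for Tame Subgroups

Let $f(x)=Mx$ with $M\in\mathbb R^{N\times d}$. Fix an integer $\nu\ge1$. A model is **tame** if each subgroup is a disjoint union of at most $\nu$ convex sets. A ReLU encoder of fixed architecture, followed by nearest-code assignment, is tame with a $\nu$ independent of its weights and of $K$.

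Let $\underline{\mathcal R}_M(k)$ be the minimum of $\mathcal R_{M'}(k)$ over $M'$ in a sufficiently small neighborhood of $M$.

**Theorem 1 (Product law).** *Let $0<r<N$ be a non-integer and $k=\lfloor r\rfloor$. For every $M$, every sequence that is optimal among tame models satisfies*
$$\mathbb P\big(|\mathcal G_Z|\ge\underline{\mathcal R}_M(k)\big)\to1,\qquad \limsup\mathbb E|\mathcal G_Z|\le\mathcal R_M(k).$$
*For almost every $M$,*
$$|\mathcal G_Z|\to(N-k)(d-k).$$

So a tame model can do no better than to split a generic $M$ into a low-rank part, stored in the code, and a sparse part, reported as the graph. Nonlinear predictors do not help.

### 3.3 Sum Law for Arbitrary Subgroups

We now allow all decompositions, as the original score does. For an integer $1\le m\le N$, put
$$q_m=\lfloor d/m\rfloor,\qquad e_m=d-m+1+q_m(N-m).$$

**Theorem 2 (Sum law).** *For almost every $M$, the following hold for every optimal sequence.*

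*(i) If $d/2<r<N-1$ and $2r\notin\mathbb Z$, then*
$$|\mathcal G_Z|\to\big\lceil (N-r)+(d-r)\big\rceil.$$
*Moreover, for every matching of this size, some optimal sequence uses that matching in all subgroups.*

*(ii) If $r<m$, then $\mathbb P(|\mathcal G_Z|\ge e_m)\to1$. If also $e_m\le d$ and $r>m-1/(q_m+1)$, then $|\mathcal G_Z|\to e_m$.*

In part (i), the true graph is complete, yet one parent per output suffices, and the matching can be chosen without looking at $M$. The subgroups that achieve this are unions of many tiny cubes. The cubes are placed at values of integer polynomials at a generic point. Reading one coordinate accurately reveals a polynomial, and that polynomial determines an output.

**Discussion on the range.** Part (i) cannot in general be extended below $d/2$. Let $N=d\ge4$ be even. Just above $r=N/2$ there are $N$ edges, whereas part (ii) requires at least $3N/2+1$ just below it.

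**Relationship to earlier bounds.** When $e_m\le d$, the number $e_m$ is the least size of a graph meeting every $m\times m$ submatrix. The untouched-minor bound, which is far from tight for generic rigidity, is therefore exact here. In Yao and Jafar (2022), side information is prescribed and generic. Theorem 2 optimizes over all graphs, including graphs with shared parents and graphs that vary between subgroups.

### 3.4 Rational and Nonlinear Dynamics

The product law holds outside a proper algebraic set. The exceptions to the sum law can be dense.

**Theorem 3 (Rational coefficients).** *Let $m$ be an integer with $d/2<m\le\min(N-1,d-2)$. For every rational $M$ outside a proper algebraic set, there is $c>0$ such that, for $m-\frac12<r<m-\frac12+c$, every optimal sequence satisfies*
$$\mathbb P\big(|\mathcal G_Z|>\lceil (N-r)+(d-r)\rceil\big)\to1.$$

For example, take $N=d=5$ and $r$ slightly above $5/2$. Almost every real system keeps five edges, while a typical rational system keeps at least six.

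The linear order of magnitude extends to nonlinear, context-dependent dynamics.

**Theorem 4 (Nonlinear dynamics).** *Let $f_0$ be bounded, and $C^2$ on an open set of full measure in $\mathcal X$. Put $f(x)=f_0(x)+Mx$. For almost every $M$ and all $3d/4<r<N$, every optimal sequence satisfies*
$$(N-r)+(d-r)-1\le\liminf\mathbb E|\mathcal G_Z|\le\limsup\mathbb E|\mathcal G_Z|\le(N-r)+3(d-r)+1.$$

## 4 Examples

**A dense system.** For almost every $20\times20$ matrix, the limiting edge counts are as follows.

| $r$ | 0.5 | 9.75 | 10.25 | 12.75 | 15.25 | 18.25 |
|---|---|---|---|---|---|---|
| Tame subgroups | 400 | 121 | 100 | 64 | 25 | 4 |
| Arbitrary subgroups | 400 | at least 31 | 20 | 15 | 10 | 4 |

**Averaging.** Let $N=d=n$ and $f_j(x)=\frac1{n-1}\sum_{i\ne j}x_i$. The true graph is $\{(i,j):i\ne j\}$.

**Proposition 2 (Complement graph).** *Let $n\ge4$ and $1<r<2$. Every sequence that is optimal among all models, or among tame models, satisfies*
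$$\mathbb P\big(\mathcal G_Z=\{(j,j):j\in[n]\}\big)\to1.$$

The preference is already visible with small codebooks. Rounding $\sum_i x_i$ to $K$ levels gives a complement-graph model with KL cost at most $n^3/(8\sigma^2K^2(n-1)^2)$, and it saves $\lambda n(n-2)$ in penalty. Take $n=10$ and the FCDL defaults $K=16$, $\lambda=0.001$. This model outscores the true one whenever $\sigma\ge0.28$.

## 5 Discussions and Future Works

**Choosing the penalty.** For continuous states, $K$ and $\lambda$ should be chosen together. By Prop. 1, keeping the structural error at the same order requires $\lambda$ to scale as $K^{-2}$.

**Scope.** The results concern near-optimizers of the population score, and they do not describe gradient training. Theorems 2–4 involve very large codebooks. Their role is to describe the objective on which the identifiability theory rests.

**Open cases.** For arbitrary subgroups and $1<r<d/2$, we have only bounds, except where Thm. 2(ii) is exact. We also do not determine the counts at the jumps, or the exact counts in Thms. 3 and 4.

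## 6 Conclusion

Codes begin to replace causal edges on a fixed fraction of the state-action space when $K$ reaches order $\lambda^{-1/2}$. Beyond that point, the shape of the subgroups decides how many edges remain. Tame subgroups leave the rigidity of a generic transition matrix. Arbitrary subgroups can leave only a matching, whose position says nothing about the dynamics.

## References

- Cadambe, V. R. and Jafar, S. A. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inf. Theory*, 2008.
- Ellinson, T., Mohasel Afshar, H., and Cripps, S. Hide&Seek: Learning to explain in an end-to-end differentiable network. arXiv:2608.16689, 2026.
- Etkin, R. and Ordentlich, E. The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients. *IEEE Trans. Inf. Theory*, 2009.
- Friedman, J. A note on matrix rigidity. *Combinatorica*, 1993.
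- Griggs, J. R. and Ouyang, J. (0,1)-matrices with no half-half submatrix of ones. *European J. Combin.*, 1997.
- Hwang, I., Kwak, Y., Choi, S., Zhang, B.-T., and Lee, S. Fine-grained causal dynamics learning with quantization for improving robustness in reinforcement learning. *ICML*, 2024.
- Jethani, N., Sudarshan, M., Aphinyanaphongs, Y., and Ranganath, R. Have we learned to explain? How interpretability methods can learn to encode predictions in their interpretations. *AISTATS*, 2021.
- John, F. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- Jukna, S. and Schnitger, G. Min-rank conjecture for log-depth circuits. *J. Comput. Syst. Sci.*, 2011.
- Kleinbock, D. Y. and Margulis, G. A. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.*, 1998.
- Mittal, K. and Raz, R. Block rigidity: Strong multiplayer parallel repetition implies super-linear lower bounds for Turing machines. *ITCS*, 2021.
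- Motahari, A. S., Oveis-Gharan, S., Maddah-Ali, M.-A., and Khandani, A. K. Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Trans. Inf. Theory*, 2014.
- Oosterhuis, H., Lyu, L., and Anand, A. Local feature selection without label or feature leakage for interpretable machine learning predictions. *ICML*, 2024.
- Shokrollahi, M. A., Spielman, D. A., and Stemann, V. A remark on matrix rigidity. *Inf. Process. Lett.*, 1997.
- Valiant, L. G. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
- Veblen, O. and Young, J. W. *Projective Geometry*, Vol. I. Ginn, 1910.
- Yao, Y. and Jafar, S. A. On the generic capacity of $K$-user symmetric linear computation broadcast. arXiv:2209.07602, 2022.

## A Appendix for Preliminaries

### A.1 From Likelihood to Squared Error

A **predictor** for $\mathcal G$ is a bounded Borel map $g:\mathcal X\to\mathbb R^N$ whose coordinates depend only on their parents in $\mathcal G$. Given a predictor $g_z$ for each $\mathcal G_z$, the **distortion** is $D=\mathbb E\|f(X)-g_Z(X)\|^2$.

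**Lemma 1.** *Predictors with distortion $D$ give a model with KL term $D/(2\sigma^2)$. Conversely, every model has predictors, for the same code and graphs, such that its KL term is at least $cD$.*

*Proof.* For the first claim, use Gaussians with means $g_z$.

For the second, suppose $|f_j|\le B$, and let $\Phi$ be the standard normal distribution function. Let $\pi$ be the mass that $\hat p_{j,z}$ gives to $(0,\infty)$. Choose $g_{z,j}\in[-B,B]$ so that $\Phi(g_{z,j}/\sigma)$ is nearest to $\pi$. By Pinsker's inequality, the divergence in coordinate $j$ is at least
$$2\big(\Phi(f_j/\sigma)-\pi\big)^2\ge2\big(\Phi(f_j/\sigma)-\Phi(g_{z,j}/\sigma)\big)^2\ge c(f_j-g_{z,j})^2.$$
Sum over $j$ and take expectations. ∎

### A.2 Affordable and Excluded Graphs

Fix $r$ and a class of models, either all models or the tame ones. A graph $\mathcal G$ is **affordable** if some sequence in the class uses it in every subgroup and has $D=o(\lambda)$. It is **excluded** if $\mathbb P(\mathcal G_Z=\mathcal G)\to0$ for every sequence in the class with $D=O(\lambda)$.

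**Lemma 2.** *Every optimal sequence has $D=O(\lambda)$. If a graph with $e$ edges is affordable, then $\limsup\mathbb E|\mathcal G_Z|\le e$ along every optimal sequence. If also every graph with fewer edges is excluded, then $|\mathcal G_Z|\to e$, and the sequence witnessing affordability is optimal.*

*Proof.* The complete graph with exact predictions has loss $\lambda Nd$, so Lemma 1 gives $D=O(\lambda)$. Affordability gives $\inf\mathcal L\le\lambda(e+o(1))$, which proves the second claim. Under the last hypothesis, $\mathbb P(|\mathcal G_Z|<e)\to0$, and
$$\mathbb P(|\mathcal G_Z|>e)\le\mathbb E|\mathcal G_Z|-e+e\,\mathbb P(|\mathcal G_Z|<e)\le o(1).$$
It also follows that $\inf\mathcal L=\lambda(e+o(1))$. ∎

For a predictor $g$, let $F_\epsilon(g)=\{x\in\mathcal X:\|f(x)-g(x)\|_\infty\le\epsilon\}$. An **$m$-hole** in a graph consists of $m$ outputs and $m$ inputs with no edge between them.

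**Lemma 3.** *(i) Let $\rho>r$. If $\operatorname{vol}F_\epsilon(g)\le C\epsilon^\rho$ for all predictors $g$ for $\mathcal G$ and all $0<\epsilon<1$, then $\mathcal G$ is excluded.*

*(ii) Let $f(x)=Mx$ and $m>r$. A graph is excluded if it has an $m$-hole on which the submatrix of $M$ is nonsingular.*

*Proof.* (i) Take $r<r'<\rho$ and $\epsilon=K^{-1/r'}$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal G_Z=\mathcal G)\le D/\epsilon^2+p_+CK\epsilon^\rho\to0.$$

(ii) Let the hole have outputs $R$ and inputs $I$. Once the coordinates outside $I$ are fixed, $g_R$ is constant. Membership in $F_\epsilon(g)$ then confines $x_I$ to a set of volume $(2\epsilon)^m/|\det M_{R,I}|$. Apply Fubini's theorem and (i). ∎

## B Appendix for Theoretical Analysis

### B.1 Proof of Proposition 1

Let $a=\mathbb E|\mathcal G(X)\setminus\mathcal G_Z|$ and $b=\mathbb E|\mathcal G_Z\setminus\mathcal G(X)|$.

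**Upper bound.** Comparison with the true model gives
$$cD+\lambda(b-a)\le\gamma\lambda.\tag{1}$$
Some edge $(i,j)$ lies in $\mathcal G(X)\setminus\mathcal G_Z$ with probability $\alpha\ge a/(Nd)$.

Fix a code $z$ whose graph omits this edge, and a convex piece of a context that has it. On each line parallel to axis $i$, the prediction $g_{z,j}$ is constant. Within the piece, $f_j$ is monotone along the line, with slope at least $\kappa$ in absolute value. So $|f_j-g_{z,j}|\le t$ on a set of length at most $2t/\kappa$.

Hence the probability that the edge is missed and the error is at most $t$ is at most $C_1Kt$. Taking $t=\alpha/(2C_1K)$ gives $D\ge\alpha t^2/2\ge ca^3/K^2$. By (1), $a^3\le CK^2\lambda(a+\gamma)$. Therefore $a\le\gamma$ or $a\le CK\sqrt\lambda$. Since also $a\le Nd$ and $b\le a+\gamma$, the upper bound follows.

**Lower bound.** Fix a box inside a context with an edge $(i,j)$. Take a sub-box spanning a fraction $w\le1$ of its $i$-th side, and cut that side into $K-H$ equal parts. Give each resulting slab its own code. On each slab, delete $(i,j)$ and freeze $x_i$ in the predictor of $f_j$. Keep the true model elsewhere.

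Since $K-H\ge K/(H+1)$, the loss changes by at most $Cw^3/K^2-c\lambda w$. If $w$ is a small enough constant multiple of $\omega$, this is at most $-c'\lambda\omega$. Every $\gamma$-optimal model therefore has $b-a\le\gamma-c'\omega$, and so $a\ge c'\omega-\gamma$. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Write $M=S+UV$, where $S$ has $\mathcal R_M(k)$ nonzero entries and $V$ has $k$ rows. For $k\ge1$, quantize $Vx$ on a grid with $\lfloor K^{1/k}\rfloor$ levels per axis. Predict $Sx+Uv_z$, where $v_z$ is the center of the grid cell. The subgroups are convex and $D=O(K^{-2/k})=o(\lambda)$. For $k=0$, predict exactly. In both cases the support of $S$ is affordable.

**Lower bound.** Suppose $|\mathcal G|<\underline{\mathcal R}_M(k)$. There is $\tau>0$ such that the $(k+1)$-th singular value of $M-S$ is at least $\tau$ for every $S$ supported on $\mathcal G$. Otherwise, truncated singular value decompositions would give matrices arbitrarily close to $M$ with rigidity at most $|\mathcal G|$.

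Let $E\subseteq\mathcal X$ be convex with positive volume. Suppose a predictor for $\mathcal G$ has mean squared error $\Delta$ under the uniform measure on $E$. We claim that
$$\operatorname{vol}E\le C\Delta^{(k+1)/2}.\tag{2}$$

By John's theorem (John, 1948), the closure of $E$ contains an ellipsoid $J=\{x_0+Ay:\|y\|\le1\}$ whose dilation by $d$ about $x_0$ contains $E$. The mean squared error on $J$ is therefore at most $d^d\Delta$.

Under the uniform measure on an ellipsoid, the conditional mean of a linear form given some coordinates is affine in those coordinates. So the best predictor on $J$ is $Mx_0+S(x-x_0)$, with $S$ supported on $\mathcal G$. Its mean squared error is $\|(M-S)A\|_F^2/(d+2)$. It follows that $\|(M-S)(x-x_0)\|\le C\sqrt\Delta$ throughout $J$. Thus $J$ has width at most $C\sqrt\Delta/\tau$ in $k+1$ orthogonal directions, and at most $\sqrt d$ in the others. This proves (2).

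Take $r<r'<k+1$ and $\epsilon=K^{-1/r'}$. Among the at most $\nu K$ convex pieces using $\mathcal G$, those with $\Delta\le\epsilon^2$ have total volume at most $C\nu K\epsilon^{k+1}$. The others have total volume at most $D/(p_-\epsilon^2)$. Both bounds tend to zero when $D=O(\lambda)$, so $\mathcal G$ is excluded.

**Generic matrices.** If the leading $k\times k$ block of $M$ is invertible, we can change the complementary block so that the Schur complement vanishes. Hence $\mathcal R_M(k)\le(N-k)(d-k)$. The matrices of smaller rigidity form a semialgebraic set of dimension less than
$$k(N+d-k)+(N-k)(d-k)=Nd,$$
so they lie in a proper algebraic set. Lemma 2 completes the proof. ∎

### B.3 Proof of Theorems 2 and 3

We need a counting lemma, a construction, and a volume bound for matchings.

**Lemma 4.** *A graph with no $m$-hole has at least $e_m$ edges. If it has exactly $e_m$ edges and $d/2<m\le N-1$, it is a matching.*

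*Proof.* The $m$ outputs of smallest degree have at least $d-m+1$ edges in total, since otherwise they miss $m$ inputs. One of them has degree at least $\lceil(d-m+1)/m\rceil=q_m$, and so does each remaining output. This gives $e_m$ edges.

In the second case $q_m=1$. Equality forces the $N-m\ge1$ largest degrees to be one, so all output degrees are at most one. Exactly $N-e_m=2m-d-1$ outputs have no parent. Suppose two outputs share a parent. Take these two, all parentless outputs, and $d-m-1$ others. These $m$ outputs have at most $d-m$ parents, which gives an $m$-hole. ∎

The construction uses the following consequence of Kleinbock and Margulis (1998, Theorem A). Let $\mu_1=1,\mu_2,\dots,\mu_w$ be distinct monomials in a real vector $y$. For almost every $y$, there is $c>0$ such that
$$\Big|\sum_i a_i\mu_i(y)\Big|\ge c\,\|a\|_\infty^{-w}\qquad\text{for all }a\in\mathbb Z^w\setminus\{0\}.\tag{3}$$
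Indeed, their theorem shows that $(\mu_2(y),\dots,\mu_w(y))$ is almost never very well approximable, and almost no $y$ is a zero of a nonzero integer polynomial. Call $y$ **good** if (3) holds for every such set of monomials. Almost every $y$ is good.

**Lemma 5 (Alignment).** *Let $q\ge1$ be an integer. Suppose that in $\mathcal G$ every input has at most one child and every output has at most $q$ parents. For almost every $M$, every*
$$\rho>\frac{d+qN-|\mathcal G|}{q+1},$$
*and all sufficiently small $\delta$, there is a decomposition into at most $\delta^{-\rho}$ subgroups, with predictors for $\mathcal G$, whose error in predicting $Mx$ is at most $\delta$ everywhere. In particular, $\mathcal G$ is affordable when $r$ exceeds the displayed bound.*

*Proof.* **Step 1: padding.** Put $n=d+qN-|\mathcal G|$. Add $n-d$ dummy inputs, each with one child, so that each output $j$ has exactly $q$ parents $i(j,1),\dots,i(j,q)$. A decomposition for an $N\times n$ extension of $M$ restricts to one for $M$ on the face where the dummies vanish. By Fubini's theorem, we may assume $d=n$.

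**Step 2: generic coordinates.** Subscripts on matrices denote rows. For an invertible $n\times n$ matrix $P$ and a real number $\tau$, define row vectors
$$b_{j,0}=M_jP,\qquad b_{j,l}=P_{i(j,l)}+\tau b_{j,l-1}\quad(1\le l\le q).$$
Let $\beta$ list their entries, together with the entries of $P_i$ for each childless input $i$. There are $t=n(N+n)$ entries.

The map $(M,P,\tau)\mapsto(\beta,\tau)$ is a diffeomorphism onto an open subset of $\mathbb R^{t+1}$. Its inverse is given by
$$P_{i(j,l)}=b_{j,l}-\tau b_{j,l-1},\qquad M_j=b_{j,0}P^{-1}.\tag{4}$$
So for almost every $M$ we can fix $P$ and $\tau$ such that $(\beta,\tau)$ is good. Using (4), we also regard the entries of $P$ as polynomials in $(\beta,\tau)$.

**Step 3: one subgroup.** Fix an integer $h\ge1$, and let $Q$ be a large integer. Let $\Lambda$ be the set of polynomials with degree less than $h$ in each entry of $\beta$, degree less than $q$ in $\tau$, and coefficients in $\{0,\dots,Q-1\}$. For $v\in\Lambda^n$, let $u(v)\in\mathbb R^n$ be the value of $Pv/Q$ at the good point. These points are bounded independently of $Q$.

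Each coordinate of $P(v-v')$ is an integer combination of $w=(q+1)(h+1)^t$ fixed monomials, with coefficients at most $2nQ$ in absolute value. Put $\epsilon=c'Q^{-w-1}$, with $c'$ small and independent of $Q$. By (3),
$$|u_i(v)-u_i(v')|\le\epsilon\quad\Longrightarrow\quad P_i(v-v')=0\text{ as a polynomial}.\tag{5}$$
Since $\det P$ is a nonzero polynomial, the $Q^{nqh^t}$ cubes $u(v)+[0,\epsilon)^n$ are disjoint. Their union $F$ has volume of order $\epsilon^{\rho_h}$, where
$$\rho_h=n-\frac{nqh^t}{w+1}\longrightarrow\frac n{q+1}\qquad(h\to\infty).$$

Suppose two points of $F$, in the cubes of $v$ and $v'$, agree on the parents of $j$. Put $y_l=b_{j,l}(v-v')$. By (4) and (5), $y_l=\tau y_{l-1}$ as polynomials, so $y_q=\tau^qy_0$. But $y_q$ has degree less than $q$ in $\tau$. Hence $y_0=0$, which gives $M_ju(v)=M_ju(v')$.

On $F$, the parents of $j$ therefore determine $M_ju(v)$. Use this value as the prediction, and predict zero for parent values that do not occur in $F$. The resulting predictor $g$ has error $O(\epsilon)$ on $F$. By linearity, $Ma+g(x-a)$ has the same error on a translate $a+F$.

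**Step 4: covering.** Let $F'$ be the union of the cubes $u(v)+[0,\epsilon/2)^n$. Translate $F'$ by a vector drawn uniformly from a sufficiently large fixed box. Any given point of $[0,1]^n$ is covered with probability at least $c\epsilon^{\rho_h}$.

By a union bound, some $O(\epsilon^{-\rho_h}\log(1/\epsilon))$ translates cover the grid $(\epsilon/2)\mathbb Z^n\cap[0,1]^n$. The corresponding translates of $F$ cover the whole cube. Assign each point to the first translate containing it.

Finally, choose $h$ with $\rho_h<\rho$, and choose $Q$ so that $\epsilon$ is of order $\delta$ and the error is at most $\delta$. This proves the main claim. For affordability, take $\rho<r$ and $\delta=K^{-1/\rho}$. ∎

**Lemma 6 (Matchings).** *Let $d/2<m\le N-1$, and let $\mathcal G$ be a matching with $e_m$ edges. For $M$ outside a proper algebraic set, the following bounds hold uniformly over predictors $g$ for $\mathcal G$ and $0<\epsilon<1$.*

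*(i) $\operatorname{vol}F_\epsilon(g)\le C\epsilon^{m-1/2}$.*

*(ii) If $M$ is rational and $m\le d-2$, then $\operatorname{vol}F_\epsilon(g)\le C\epsilon^{m-1/2+c}$ for some $c>0$.*

*Proof.* Put $s=d-m\ge1$. There are $d-2s-1$ parentless outputs and $e_m=s+1+N-m\ge s+2$ matched outputs.

**The configuration.** Assume all minors of $M$ are nonzero. Then any $d$ of the forms $x_i$ and $M_jx$ are independent. The common kernel $V$ of the parentless rows has dimension $2s+1$.

For a matched output $j$ with parent $i(j)$, let $W_j\subset V^*$ be the plane spanned by $x_{i(j)}$ and $M_jx$. For a set $I$ of $s$ matched outputs, $W_I=\bigoplus_{j\in I}W_j$ is a hyperplane. For matched $j\notin I$, we have $W_I+W_j=V^*$, so $\ell_{I,j}=W_I\cap W_j$ is one-dimensional.

Outside a proper algebraic set,
$$\ell_{I,j}\ne\ell_{I',j}\qquad\text{whenever }I\ne I'.\tag{6}$$
To see this, let $v_I\in V$ span the annihilator of $W_I$. Using cofactors, choose it to be polynomial in $M$ and independent of the row $M_j$. Condition (6) says that $M_j$ does not annihilate
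$$(v_I)_{i(j)}\,v_{I'}-(v_{I'})_{i(j)}\,v_I.$$
This vector is nonzero, because $v_I,v_{I'}$ are independent and $x_{i(j)}\notin W_I$. So (6) is the nonvanishing of a nonzero polynomial.

For each $j$ there are at least $s+1$ choices of $I$. By (6), the lines $\ell_{I,j}$ span each $W_j$, and hence span $V^*$.

**Entropy on a slice.** Parentless outputs have constant predictions. So the cosets of $V$ that meet $F_\epsilon(g)$ lie in a set of volume $O(\epsilon^{d-2s-1})$.

Let $E$ be the intersection of $F_\epsilon(g)$ with one coset. Assume it has positive $(2s+1)$-dimensional volume, and let $Y$ be uniform on $E$, translated into $V$. For a subspace $W\subseteq V^*$, let $\mathsf h(W)$ be the differential entropy of a fixed basis of $W$ evaluated at $Y$. It is finite, since that vector has bounded density and bounded support. Define
$$\chi(W)=\mathsf h(W)-\tfrac12\dim W\cdot\log\epsilon,\qquad\chi(0)=0.$$
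Only finitely many subspaces are used below, and all constants are independent of $\epsilon$, $g$ and the coset. We have
$$\log\operatorname{vol}E=(s+\tfrac12)\log\epsilon+\chi(V^*)+O(1).\tag{7}$$
Submodularity of entropy gives
$$\chi(A+B)+\chi(A\cap B)\le\chi(A)+\chi(B)+O(1).\tag{8}$$
Given $x_{i(j)}$, the value $M_jx$ lies in an interval of length $2\epsilon$. Also, $x_{i(j)}$ lies in an interval of length one. Therefore
$$\chi(W_j)\le\chi(\langle x_{i(j)}\rangle)+\tfrac12\log\epsilon+O(1)\le O(1).\tag{9}$$

**Part (i).** By (8) and (9), $\chi(V^*)+\chi(\ell_{I,j})\le O(1)$. Sum this over $2s+1$ independent lines. By (8), their $\chi$-values add up to at least $\chi(V^*)-O(1)$. Hence $(2s+2)\chi(V^*)\le O(1)$. Now (7) and Fubini's theorem give the exponent
$$(d-2s-1)+(s+\tfrac12)=m-\tfrac12.$$

**Part (ii).** Here $s\ge2$. Put $\eta=\max(0,-\chi(V^*))$. Call $W$ **thin** if $\chi(W)\le C_W(\eta+1)$, with $C_W$ independent of $\epsilon$, $g$ and the coset. Inequality (8) gives three rules.

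1. A direct sum of thin subspaces is thin.
2. If $A,B$ are thin and $A+B=V^*$, then $A\cap B$ is thin. With (9), it follows that all $W_j$, $W_I$ and $\ell_{I,j}$ are thin.
3. Two distinct thin planes $A,B$ in a three-dimensional space have a thin intersection. Indeed, add to $A$ thin lines spanning a complement of $A+B$, and apply rule 2.

Fix $j$ and $I$ with $j\notin I$. By (6), $W_j$ contains three distinct thin rational lines $\ell_0=\ell_{I,j}$, $\ell_1$ and $\ell_2$. Choose a matched output $j'\notin I\cup\{j\}$ and a line $u=\ell_{I',j'}$ with $I'\ne I$. By (6), $u\not\subset W_I$. Also $u\not\subset W_j$, since $W_j\cap W_{j'}=0$. By rule 2, the line $u'=W_I\cap(u+\ell_1)$ is thin. It differs from both $u$ and $\ell_1$.

In the projective plane of $W_j\oplus u$, the points $\ell_0,\ell_2,u,u'$ are rational and no three are collinear. We now use the classical theorem on Möbius nets (Veblen and Young, 1910): from four such points, every rational point is obtained by finitely many joins and intersections. By rules 1 and 3, the rational line $\langle x_{i(j)}\rangle$ is thin.

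Complete $W_j$ to $V^*$ by a direct sum of thin lines. Using (8) and (9), we get
$$\chi(V^*)\le\tfrac12\log\epsilon+C(\eta+1).$$
If $\eta=0$, this reads $\chi(V^*)\le\frac12\log\epsilon+C$. Otherwise it reads $(1+C)\chi(V^*)\le\frac12\log\epsilon+C$. In both cases $\chi(V^*)\le c\log\epsilon+O(1)$, with $c=1/(2+2C)$. Apply (7) and Fubini's theorem again. ∎

*Proof of Theorem 2.* Almost every $M$ has nonzero minors and satisfies Lemmas 5 and 6(i) for all relevant graphs.

(ii) For $r<m$, Lemmas 3 and 4 exclude every graph with fewer than $e_m$ edges. Since $d-m+1\le q_mm$, we have $e_m\le q_mN$. If also $e_m\le d$, some graph with $e_m$ edges satisfies the hypothesis of Lemma 5 with $q=q_m$. It is affordable when
$$r>\frac{d+q_mN-e_m}{q_m+1}=m-\frac1{q_m+1}.$$
Apply Lemma 2.

(i) Let $e=\lceil N+d-2r\rceil$. Then $e\le N$ and $r>(N+d-e)/2$. By Lemma 5 with $q=1$, every matching with $e$ edges is affordable.

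Let $m=\lceil r\rceil$. Then $d/2<m\le N-1$ and $e_m=N+d-2m+1$. If $r>m-\frac12$, then $e=e_m$, and all smaller graphs are excluded as above. If $r<m-\frac12$, then $e=e_m+1$. By Lemma 4, a graph with at most $e_m$ edges either has an $m$-hole or is a matching with $e_m$ edges. Lemmas 3 and 6(i) exclude both kinds. Lemma 2 gives both assertions. ∎

*Proof of Theorem 3.* Choose $c<\frac12$ so that Lemma 6(ii) holds for all matchings with $e_m$ edges. For $m-\frac12<r<m-\frac12+c$, Lemmas 3, 4 and 6(ii) exclude every graph with at most $e_m=\lceil N+d-2r\rceil$ edges. Apply Lemma 2. ∎

### B.4 Proof of Theorem 4

By Fubini's theorem, almost every $M$ has the following property. At almost every $x$, the Jacobian $J(x)$ of $f$ has nonzero minors and satisfies Lemma 5 for all matchings. Fix such an $M$.

**Lower bound.** Put $m=\lfloor r\rfloor+1\le N$. A graph $\mathcal G$ with fewer than $e_m$ edges has an $m$-hole, with outputs $R$ and inputs $I$. The map $x\mapsto(f_R(x),x_{[d]\setminus I})$ is a local diffeomorphism almost everywhere.

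Given $\theta>0$, cover all but volume $\theta$ of $\mathcal X$ by finitely many balls on which this map is injective and has determinant bounded away from zero. By a change of variables, the part of $F_\epsilon(g)$ inside these balls has volume at most $C_\theta\epsilon^m$. The proof of Lemma 3(i) gives $\limsup\mathbb P(\mathcal G_Z=\mathcal G)\le p_+\theta$. So $\mathcal G$ is excluded. Finally, $e_m\ge N+d-2m+1\ge N+d-2r-1$.

**Upper bound.** Fix a matching with $e=\lfloor N+3d-4r\rfloor+1\le N$ edges, and choose
$$(N+d-e)/2<\rho<2r-d.$$
Let $Y_t$ be the set of points $x$ satisfying both conditions below.

- On the cube of radius $1/t$ about $x$, the map $f$ is $C^2$ with second derivatives at most $t$.
- The conclusion of Lemma 5 holds for $J(x)$, this matching, this $\rho$, and all $\delta\le1/t$.

These sets increase to a set of full measure, so their outer measures tend to one.

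Tile $\mathcal X$ by cubes of side $\delta\le1/t$. On a cube containing some $x\in Y_t$, the map $f$ is within $O_t(\delta^2)$ of an affine map with matrix $J(x)$. After rescaling, Lemma 5 splits this cube into at most $\delta^{-\rho}$ subgroups that use the matching and have error $O_t(\delta^2)$. Put all other cubes in one subgroup, with the complete graph and exact predictions.

This uses at most $\delta^{-d-\rho}+1$ codes. We may therefore take $\delta$ of order $K^{-1/(d+\rho)}$, which gives $D=O_t(K^{-4/(d+\rho)})=o(\lambda)$. Writing $\operatorname{vol}^*$ for outer measure, every optimal sequence satisfies
$$\limsup\mathbb E|\mathcal G_Z|\le e+Nd\,p_+(1-\operatorname{vol}^*Y_t).$$
Let $t\to\infty$. ∎

### B.5 Proof of Proposition 2

Here $M=(\mathbf 1\mathbf 1^\top-I)/(n-1)$ is a diagonal matrix plus a matrix of rank one. As in Sec. B.2, the diagonal graph is affordable with convex subgroups when $r>1$. By Lemma 2, it suffices to exclude every other graph $\mathcal G$ with at most $n$ edges.

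Every $2\times2$ submatrix of $M$ that contains a diagonal position is nonsingular. Since $r<2$, Lemma 3 reduces the task to finding a 2-hole through a diagonal position.

Choose $(j,j)\notin\mathcal G$. Let $a$ be the degree of output $j$ and $b$ the degree of input $j$. We may assume $a,b\le n-2$. Indeed, if $a=n-1$, at most one edge enters another output, so we can replace $j$ by an index with $a=0$ and $b\le2$. The case $b=n-1$ is symmetric.

Consider the pairs $(i',j')$ with $i',j'\ne j$ such that neither $(i',j)$ nor $(j,j')$ is an edge. Because $n\ge4$, their number is
$$(n-1-a)(n-1-b)\ge2n-3-a-b>n-a-b.$$
At most $n-a-b$ of these pairs are edges. Any remaining pair gives the required hole, with inputs $\{j,i'\}$ and outputs $\{j,j'\}$. ∎
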